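\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Rot}{\mathbf{R}}
\newcommand{\Del}{\bm{\Delta}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Sing}{\mathcal{S}}
\newcommand{\TR}{\mathrm{TR}}
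\newcommand{\TRS}{\mathrm{TRS}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Element-based Formation Control: Global and Almost Global Convergence with Graded Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The element-based controllers of Cao and Xie descend a weighted sum of distortion energies over simplices. Their convergence theorem is only local in the rotation- and similarity-invariant cases. This paper removes the locality, in every dimension $d\ge2$ and for every face-connected complex of non-degenerate simplices, by letting the weights decay at a sufficiently fast geometric rate away from a root element. With such weights, the unmodified rotation-invariant controller converges exponentially from almost every initial condition. So does the similarity-invariant controller, provided that, for $d\ge3$, the $d+1$ agents of the root use a small gain. Blends of the two energies converge exponentially from every initial condition, when ties between nearest rotations are resolved element by element. The weights cannot be left arbitrary. With the usual volume weights, on a mesh of $2d+2$ agents, the rotation-invariant controller fails on an open set of initial conditions, and for $d\ge3$ the similarity-invariant controller collapses an open set to a point.
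\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ormation} control asks a team of agents to assemble a prescribed shape from measurements of their neighbors~\cite{oh}. Without a common orientation, the shape is prescribed only up to rotation and the natural potentials are non-convex. The main question is then from which initial conditions the team succeeds.

Cao and Xie~\cite{cao} treat the formation as an elastic body made of simplices. Each agent descends a weighted sum of energies of the deformation gradients, such as the as-rigid-as-possible energy of computer graphics~\cite{sorkine}. Their Theorem~1 gives global convergence for the translation- and scaling-invariant energies, which are convex but need a common orientation. For the rotation- and similarity-invariant energies, which need none, it gives local convergence.

Global results exist for other controllers. Distance-based gradient laws on planar triangulated Laman graphs converge almost globally, but to one of $2^{N-2}$ shapes, where $N$ is the number of agents~\cite{chen}. In the plane, stronger results use complex Laplacians~\cite{lin} or locally optimal rotations on particular graphs~\cite{aranda}. Acyclic leader--follower schemes select the correct shape in two and three dimensions through signed areas or dedicated coordinates~\cite{sugie,liu,mirzaee}. If the agents communicate, they can estimate a common frame~\cite{lee}. Recent planar laws that exchange one scalar per edge direction converge on trees almost globally~\cite{zhao}, or from every start with distinct neighbors~\cite{bautista}. None of these results covers the element-based energies in three dimensions.

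A footnote in~\cite{cao} allows any positive element weights, and the local theory does not depend on the choice. The global behavior does. We call the weights \emph{graded} if they decay geometrically with the distance from a root element. Under the two assumptions of~\cite{cao}, in any dimension $d\ge2$, the contributions are as follows.
\begin{enumerate}
\item For graded weights with a small enough ratio, ``locally'' in \cite[Thm.~1]{cao} becomes ``almost globally and exponentially'' (Theorem~\ref{thm:almost}). The energies are unchanged. For similarity with $d\ge3$, the agents of the root must also use a small gain.
\item For such weights, blends of the two energies converge exponentially from \emph{every} initial condition, with an explicit rate, if each element resolves its ties consistently (Theorem~\ref{thm:global}).
\item With volume weights, the two local statements of~\cite{cao} cannot be made almost global, except for planar similarity (Theorem~\ref{thm:counter}). In the plane, a mesh-dependent blend restores almost global convergence for any weights (Proposition~\ref{prop:plane}).
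\end{enumerate}

Section~\ref{sec:problem} states the problem and Section~\ref{sec:design} the controllers. Section~\ref{sec:theory} contains the results, and Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the Appendix.

\emph{Notations:} $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, $\langle\cdot,\cdot\rangle$ is the associated inner product, and $\|\cdot\|_2$ is the spectral norm. The standard basis of $\R^d$ is $\mathbf e_1,\dots,\mathbf e_d$. ``Null'' refers to Lebesgue measure.

\section{Problem Formulation}\label{sec:problem}
Consider $N$ agents with positions $\p_i\in\R^d$, $d\ge2$, dynamics $\dot\p_i=\mathbf u_i$, and reference positions $\q_i$. An \emph{element} is a set of $d+1$ agents that measure one another's relative positions. The set of elements is $\mathcal E$, and every agent lies in at least one. Two elements are adjacent in the \emph{dual graph} if they share $d$ agents. The following assumptions, taken from~\cite{cao}, hold throughout.

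\begin{assumption}[Non-degenerate Reference]\label{ass:1}
The points $\q_i$, $i\in e$, are affinely independent for each $e\in\mathcal E$.
\end{assumption}
\begin{assumption}[Topology Connectivity]\label{ass:2}
The dual graph is connected.
\end{assumption}

For a nonempty interval $J\subseteq[0,\infty)$, put
\begin{align*}
\Q_J&=\{s\Rot: s\in J,\ \Rot\in\SO(d)\},\\
\M_J&=\{\p:\p_i=\X\q_i+\mathbf t\ \ \forall i,\ \X\in\Q_J,\ \mathbf t\in\R^d\},
\end{align*}
and write $\Q=\Q_{[0,\infty)}$. The targets are $\M_\TR=\M_{\{1\}}$ and $\M_\TRS=\M_{(0,\infty)}$. Convergence to a target means convergence to one of its points, so a collapse of all agents onto one position counts as a failure. Convergence is \emph{almost global} if, outside a null set of initial conditions, the solution is unique and converges to the target.

\section{Element-based Controller Design}\label{sec:design}
\subsection{Discrete Deformation Gradient}
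The deformation gradient $\F_e$ is the linear part of the affine map that sends $\q_i$ to $\p_i$ for $i\in e$. Let $\g_{e,i}$ be the gradient of the $i$th barycentric coordinate of the reference simplex. Then
\begin{equation}\label{eq:F}
\F_e(\p)=\sum_{i\in e}\p_i\g_{e,i}^\top,\quad
\sum_{i\in e}\g_{e,i}=\mathbf 0,\quad
\sum_{i\in e}\g_{e,i}\q_i^\top=\I .
\end{equation}
The gradients of adjacent elements agree on the hyperplane parallel to their common reference face.

Every $\F$ has a signed singular value decomposition $\F=\mathbf U\diag(\sigma_a)\mathbf V^\top$, with $\mathbf U,\mathbf V\in\SO(d)$ and $\sigma_1\ge\dots\ge\sigma_{d-1}\ge|\sigma_d|$. Put
\[
h(\F)=\max_{\Rot\in\SO(d)}\langle\Rot,\F\rangle,\quad s=h/d,\quad \rho=\sigma_{d-1}+\sigma_d\ge0 .
\]
By the classical solution of the Procrustes problem, $h=\sum_a\sigma_a$, and $\mathbf U\mathbf V^\top$ is a maximizer, the only one if $\rho>0$. Ties can thus occur only on
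\[
\Sing=\{\p:\rho(\F_e)=0\text{ for some }e\}.
\]

\subsection{Controller Design}
Let $J$ be closed, let $\Pi_J$ be the projection onto $J$, and let $\Psi_J=\dist(\cdot,\Q_J)^2$. For any maximizer $\Rot$, we have $\langle\F-s\Rot,\Rot\rangle=0$, and $\Pi_J(s)\Rot$ is a nearest point of $\Q_J$. The energies of~\cite{cao} are $\Psi_\TR=\Psi_{\{1\}}$ and $\Psi_\TRS=\Psi_{[0,\infty)}$. Given $w_e>0$ and $\kappa_e\in[0,1]$, we consider
\begin{equation}\label{eq:V}
V(\p)=\sum_{e}w_e\Psi_e(\F_e),\quad \Psi_e=(1-\kappa_e)\Psi_\TRS+\kappa_e\Psi_J .
\end{equation}
Choose one maximizer $\Rot_e$ per element, and set $s_e=s(\F_e)$ and
\[
\Y_e=\big((1-\kappa_e)s_e+\kappa_e\Pi_J(s_e)\big)\Rot_e .
\]
With gains $k_i>0$, the control law is
\begin{equation}\label{eq:law}
\mathbf u_i=-k_i\bxi_i,\qquad \bxi_i=2\sum_{e\ni i}w_e(\F_e-\Y_e)\g_{e,i}.
\end{equation}
Outside $\Sing$ we have $\bxi=\nabla V$, so $k_i=1$ gives the law of~\cite{cao}. A \emph{solution} is a locally absolutely continuous curve that satisfies~\eqref{eq:law}, for almost every $t$, with some choice of the $\Rot_e$. We write $m_i=1/k_i$, $\|\p\|_m^2=\sum_im_i\|\p_i\|^2$ and $\XX=\{\p:\sum_im_i\p_i=\mathbf0\}$.

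\subsection{Graded Weights}
Fix any root element $o=\{o_0,\dots,o_d\}$. The level $\ell_e$ of an element is its distance from $o$ in the dual graph. The level of an agent is $\ell_i=\min_{e\ni i}\ell_e$. The weights are \emph{graded with ratio} $\eps\in(0,1)$ if
\begin{equation}\label{eq:graded}
w_e=\bar w_e\,\eps^{\ell_e},\qquad \bar w_e\ge1 .
\end{equation}
For example, $\bar w_e$ may be $1$ or a normalized volume.

For graded weights, we choose the unit of length so that the longest reference edge has length $1$; this only rescales time. Since $1/\|\g_{e,i}\|$ is an altitude, $1\le\|\g_{e,i}\|\le\gamma$, where $1/\gamma$ is the shortest altitude. Put
\[
\nu=\max_i\sum_{e\ni i}\bar w_e,\qquad \Lambda=(d+1)\nu\gamma^2 .
\]
All thresholds on $\eps$ below depend on the mesh only through $\Lambda$, and not on $N$. By~\eqref{eq:F} and Cauchy--Schwarz, every $\y\in\R^{dN}$ satisfies
\begin{equation}\label{eq:upper}
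\sum_ew_e\|\F_e(\y)\|^2\le\Lambda\sum_i\eps^{\ell_i}\|\y_i\|^2 .
\end{equation}

We say that $e$ \emph{leads} agent $i$ if $i\in e$ and $\ell_e=\ell_i$. The agents of $o$ are led by $o$ alone. If $e\ne o$ leads $i$, then all other agents of $e$ have level less than $\ell_i$. Indeed, $e$ has a neighbor of level $\ell_i-1$, which cannot contain $i$ and therefore contains the rest of $e$.

\section{Theoretical Analysis}\label{sec:theory}
\subsection{Properties of Convergence}
The first lemma, proved in Appendix~\ref{app:sol}, shows that the closed loop is well posed.

\begin{lemma}\label{lem:sol}
For any positive weights and gains, a solution exists on $[0,\infty)$ from every initial condition. Every solution preserves $\sum_im_i\p_i$ and satisfies $\dot V=-\sum_ik_i\|\bxi_i\|^2=-\|\dot\p\|_m^2$ almost everywhere. Outside a null set of initial conditions, the solution is unique and never meets $\Sing$.
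\end{lemma}

The second is a quantitative form of the classical fact that two similarities cannot differ by a rank-one matrix.

\begin{lemma}\label{lem:rank}
Let $\Del$ be a difference of two matrices in $\Q$, and let $\|\n\|=1$. Then $2\|\Del\n\|^2\le\|\Del\|^2$, or equivalently $\|\Del\n\|\le\|\Del(\I-\n\n^\top)\|$.
\end{lemma}
\begin{proof}
Up to a rotation, $\Del=s\Rot-s'\I$ with $s,s'\ge0$. Its singular values are $|s\omega-s'|$, where $\omega$ runs over the eigenvalues of $\Rot$. The eigenvalues other than $1$ come in conjugate pairs, and $\omega=1$ gives the least possible value. Hence the largest singular value is repeated.
\end{proof}

In particular, if all $\F_e$ lie in $\Q$, then they are all equal. So $V$ vanishes exactly on $\M_J$ whenever some $\kappa_e>0$, as in \cite[Lem.~1]{cao}.

The next lemma is the key estimate. If one face of an element is nearly correct, then the element pulls the opposite agent toward its correct position, however far away that agent is and even if the element is inverted.

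\begin{lemma}[Restoring Force]\label{lem:force}
Let $\beta>0$ and $\F_e=\X+\z\n^\top+\E$, with $\X\in\Q_J$ and $\|\n\|=1$. Suppose that either
\begin{enumerate}
\item[(i)] $\kappa_e\le1-2d\beta$, or
\item[(ii)] $\Psi_e=\Psi_\TR$, $J=\{1\}$, and $9\beta\le\min\{1,\sigma_1+\sigma_d\}$, where the $\sigma_a$ are those of $\F_e$.
\end{enumerate}
Then, for every choice of $\Rot_e$,
\[
\z^\top(\F_e-\Y_e)\n\ge\|\z\|\big(\beta\|\z\|-5\|\E\|\big).
\]
\end{lemma}
\begin{proof}
Drop the index $e$. After a rotation, $\X=s'\I$. Since $(\F-\Y)\n=\z+\E\n-(\Y-\X)\n$, it suffices to show that
\begin{equation}\label{eq:goal}
\|(\Y-\X)\n\|\le(1-\beta)\|\z\|+4\|\E\| .
\end{equation}
Identify a plane containing $\n$ and $\z$ with $\mathbb C$, so that $\n=1$ and $\z=z$.

\emph{Case (i).} Let $\Q'$ be $\Q$ or $\Q_J$, and let $\mathbf Z$ be a point of $\Q'$ nearest to $\F$. By Lemma~\ref{lem:rank},
\begin{align*}
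\|(\mathbf Z-\X)\n\|&\le\|(\mathbf Z-\F+\E)(\I-\n\n^\top)\|\\
&\le\dist(\X+\z\n^\top,\Q')+2\|\E\| .
\end{align*}
For $\Q'=\Q_J$, the distance is at most $\|\z\|$. For $\Q'=\Q$, compare with the similarity that multiplies the plane by $\omega=s'+z/d$ and its orthogonal complement by $|\omega|$. The squared distance is at most
\[
\Big(\big(1-\tfrac1d\big)^2+\tfrac{d-1}{d^2}\Big)|z|^2=\big(1-\tfrac1d\big)|z|^2\le\big(1-\tfrac1{2d}\big)^2|z|^2 .
\]
The matrix $\Y$ is the convex combination of two such nearest points, with weight $1-\kappa\ge2d\beta$ on the one in $\Q$. This gives~\eqref{eq:goal}.

\emph{Case (ii).} Here $\X=\I$. Put $\Del=\Rot-\I$ and $\tau=9\beta$. Suppose first that $\rho\ge\tau/4$. Then $\Rot=\mathbf U\mathbf V^\top$, and $\Del^\top\Del=2\I-\Rot-\Rot^\top$ gives
\[
\langle\F,\Del\rangle=\tfrac12\sum_a\sigma_a\|\Del\mathbf V\mathbf e_a\|^2\ge\tfrac\rho4\|\Del\|^2 .
\]
The inequality holds because $\|\Del\mathbf V\mathbf e_d\|^2\le\|\Del\|^2/2$ by Lemma~\ref{lem:rank}. Since $\langle\I,\Del\rangle=-\|\Del\|^2/2$, we get
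\[
\big(\tfrac12+\tfrac\rho4\big)\|\Del\|^2\le\langle\z\n^\top+\E,\Del\rangle\le\big(\tfrac{\|\z\|}{\sqrt2}+\|\E\|\big)\|\Del\| .
\]
Hence $\|\Del\n\|\le(\|\z\|+\sqrt2\|\E\|)/(1+\tau/8)$.

Suppose now that $\rho<\tau/4$. On the plane, $\I+\z\n^\top$ acts as $x\mapsto(1+z/2)x+(z/2)\bar x$. Its first and last signed singular values are therefore $|1+z/2|\pm|z|/2$, and the others equal $1$. Signed singular values are $1$-Lipschitz, by Weyl's inequality applied along a segment. Thus $\sigma_{d-1}\ge1-\|\E\|$, and
\begin{align*}
\|\z\|+2\|\E\|&\ge\sigma_1-\sigma_d=(\sigma_1+\sigma_d)-2\rho+2\sigma_{d-1}\\
&\ge\tau/2+2-2\|\E\| .
\end{align*}
Hence $\|\Del\n\|\le2\le(\|\z\|+4\|\E\|)/(1+\tau/4)$. In both situations~\eqref{eq:goal} follows, because $1/(1+\tau/8)\le1-\tau/9$.
\end{proof}

We now measure all errors against the copy of the target selected by the root. Put $\X=\Pi_J(s_o)\Rot_o$ and
\[
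\y_i=\p_i-\p_{o_0}-\X(\q_i-\q_{o_0}),\qquad \zeta_i=\eps^{\ell_i/2}\|\y_i\| .
\]

\begin{lemma}[Error Bound]\label{lem:error}
Let the weights be graded with $\sqrt\eps\le\beta/(10\Lambda)$, and let $\kappa_o\ge d\beta$. Suppose that, at $\p$, every element $e\neq o$ that leads some agent satisfies (i) or (ii) of Lemma~\ref{lem:force}. Then, for every choice of the $\Rot_e$,
\begin{equation}\label{eq:PL}
V(\p)\le\Lambda\|\bze\|^2\le\frac{\Lambda}{\beta^2}\sum_i\eps^{-\ell_i}\|\bxi_i\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
We have $\F_e-\X=\F_e(\y)$ and $\X\in\Q_J\subseteq\Q$. Hence $\Psi_e(\F_e)\le\|\F_e(\y)\|^2$, and~\eqref{eq:upper} gives the first inequality. For the same reason,
\[
\|\F_e-\Y_e\|\le\|\F_e(\y)\|\le\gamma\sum_{j\in e}\|\y_j\| .
\]
Let $B_{ij}=\sum_{e\ni i,j}\bar w_e$. The matrix $\mathbf B$ is symmetric and nonnegative, with row sums at most $(d+1)\nu$. So $\gamma^2\|\mathbf B\|_2\le\Lambda$. Define
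\[
r_i=\tfrac12\eps^{-\ell_i/2}\|\bxi_i\|+5\gamma^2\sqrt\eps\,(\mathbf B\bze)_i .
\]
The vector $\frac12\eps^{-\ell_i/2}\bxi_i$ is the sum, over $e\ni i$, of
\[
\mathbf f_{e,i}=\bar w_e\eps^{\ell_e-\ell_i/2}(\F_e-\Y_e)\g_{e,i}.
\]
If $e$ does not lead $i$, then $\ell_e\ge(\ell_i+\ell_j+1)/2$ for all $j\in e$. Therefore
\begin{equation}\label{eq:nonlead}
\|\mathbf f_{e,i}\|\le\gamma^2\sqrt\eps\,\bar w_e\sum_{j\in e}\zeta_j .
\end{equation}

\emph{Agents outside the root.} Let $e$ lead $i$. Apply Lemma~\ref{lem:force} with $\n=\g_{e,i}/\|\g_{e,i}\|$, $\z=\|\g_{e,i}\|\y_i$ and $\E=\sum_{j\in e\setminus\{i\}}\y_j\g_{e,j}^\top$. Since $\ell_j<\ell_i$ in this sum,
\[
\y_i^\top\mathbf f_{e,i}\ge\bar w_e\|\y_i\|\Big(\beta\zeta_i-5\gamma^2\sqrt\eps\sum_{j\in e}\zeta_j\Big).
\]
At least one element leads $i$, and $\bar w_e\ge1$. Summing over all $e\ni i$ and using~\eqref{eq:nonlead} gives $\beta\zeta_i\le r_i$.

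\emph{Agents of the root.} For $i\in o$, \eqref{eq:nonlead} gives $\|(\F_o-\Y_o)\g_{o,i}\|\le r_i$. By~\eqref{eq:F}, $\I=\sum_{a=1}^d\g_{o,o_a}(\q_{o_a}-\q_{o_0})^\top$, so $\|\F_o-\Y_o\|\le\sum_{a=1}^dr_{o_a}$. Since $\F_o-s_o\Rot_o$ is orthogonal to $\Rot_o$, we also have $\|\F_o-\Y_o\|\ge\kappa_o\|\F_o-\X\|$. Finally, $\zeta_{o_0}=0$ and $\zeta_{o_a}\le\|\F_o-\X\|$. Together with $\kappa_o\ge d\beta$, these bounds give $\beta^2\sum_{i\in o}\zeta_i^2\le\sum_{i\in o}r_i^2$.

Combining the two cases,
\[
\beta\|\bze\|\le\|\mathbf r\|\le\tfrac12\Big(\sum_i\eps^{-\ell_i}\|\bxi_i\|^2\Big)^{1/2}+5\Lambda\sqrt\eps\,\|\bze\| .
\]
The last term is at most $\beta\|\bze\|/2$, which proves~\eqref{eq:PL}.
\end{proof}

We can now state the main results, which are proved in Appendices~\ref{app:global}--\ref{app:almost}. The first concerns the energies of~\cite{cao} themselves.

\begin{theorem}\label{thm:almost}
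Under Assumptions~\ref{ass:1} and~\ref{ass:2}, consider the law~\eqref{eq:law}.
\begin{enumerate}
\item Let $\Psi_e=\Psi_\TR$ for all $e$, and let the weights be graded with $\eps\le(90\Lambda^2)^{-2}$. For any positive gains, the system converges to $\M_\TR$ almost globally.
\item Let $\Psi_e=\Psi_\TRS$ for all $e$, and let $d\ge3$. There is $\eps_0=\eps_0(d,\Lambda)>0$ with the following property. If the weights are graded with $\eps\le\eps_0$, and the agents of the root share a gain $k_o$ with $k_o\le\eps^{\ell_i+1}k_i$ for all $i\notin o$, then the system converges to $\M_\TRS$ almost globally.
\item Let $\Psi_e=\Psi_\TRS$ for all $e$, and let $d=2$. For any positive weights and gains, the system converges to $\M_\TRS$ almost globally.
\end{enumerate}
In each case, the convergence is exponential.
\end{theorem}

Blending the two energies removes the exceptional set.

\begin{theorem}\label{thm:global}
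Under Assumptions~\ref{ass:1} and~\ref{ass:2}, let $J$ be closed and $\delta\in(0,1]$. Suppose that $\kappa_o\ge\delta$, that $\kappa_e\le1-\delta$ for $e\ne o$, and that the weights are graded with $\eps\le(\delta/(20d\Lambda))^2$. Then, for any positive gains, every solution of~\eqref{eq:law} from every initial condition converges exponentially to a point of $\M_J$, and
\[
V(\p(t))\le V(\p(0))e^{-\mu t},\qquad \mu=\frac{\delta^2}{4d^2\Lambda}\min_ik_i\eps^{\ell_i}.
\]
\end{theorem}

The choice $J=\{1\}$ gives global convergence to $\M_\TR$. The choice $J=[s_0,\infty)$ with $s_0>0$ gives global convergence to $\M_\TRS$, with final scale at least $s_0$. One may use $\frac12(\Psi_\TRS+\Psi_J)$ on all elements ($\delta=\frac12$), or $\Psi_J$ on the root and $\Psi_\TRS$ elsewhere ($\delta=1$).

\begin{remark}
The word ``almost'' cannot be dropped from Theorem~\ref{thm:almost}. For $\Psi_\TRS$, a collapsed configuration is an equilibrium. For $\Psi_\TR$, take two elements with weights $w,w'$ and a common face normal to $\mathbf e_d$. Put $\sigma=(w-w')/(w+w')$, and let their gradients be $\diag(1,\dots,1,\sigma,\pm1)$. The nearest rotations are $\diag(1,\dots,1,\pm1,\pm1)$. The weighted residuals $w(\sigma-1)\mathbf e_{d-1}\mathbf e_{d-1}^\top$ and $w'(\sigma+1)\mathbf e_{d-1}\mathbf e_{d-1}^\top$ are tangent to the face and cancel. So an undesired equilibrium exists for all weights, and Theorem~\ref{thm:global} fails when $\kappa_e=1$ on all elements.
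\end{remark}

\subsection{Limits of the Volume Weights}
The default in~\cite{cao} is to let $w_e$ be the reference volume of $e$. Take a regular simplex of altitude $1$. On each face, erect an outward simplex whose apex lies at height $H$ above the center of that face. The resulting mesh $\mathcal K_H$ has $2d+2$ agents and $d+2$ non-overlapping elements, and it satisfies Assumptions~\ref{ass:1} and~\ref{ass:2}.

\begin{theorem}\label{thm:counter}
Equip $\mathcal K_H$ with volume weights and the same density $\Psi$ on all elements.
\begin{enumerate}
\item Let $d\ge2$, and let $\Psi\ge0$ be any continuous function with zero set $\SO(d)$, for example $\Psi_\TR$. For all large $H$, there is a nonempty open set of configurations from which no continuous motion with nonincreasing $V$ approaches $\M_\TR$.
\item Let $d\ge3$ and $\Psi=\Psi_\TRS$. For all large $H$ and any positive gains, there is a nonempty open set of initial conditions from which all agents converge to a single point.
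\end{enumerate}
\end{theorem}

Thus, with volume weights, no single density for $\M_\TR$ works on all meshes. In the plane, it is enough to let the blend depend on the mesh. Identify $\R^2$ with $\mathbb C$, write $\F_ex=F_e^+x+F_e^-\bar x$, and let $[\,\cdot\,]$ denote the $w$-weighted mean over the elements. If all $F_e^-$ vanish, then all $F_e^+$ are equal. So there is a Korn constant $K\ge1$ such that, for all $\p$,
\begin{equation}\label{eq:korn}
\big[\,|F^+-[F^+]|^2\big]\le K\big[\,|F^-|^2\big].
\end{equation}

\begin{proposition}\label{prop:plane}
Let $d=2$, $J=\{1\}$, and $\kappa_e=\kappa\in(0,1/(5K)]$ for all $e$. For any positive weights, with $K$ their Korn constant, and any positive gains, the system converges to $\M_\TR$ almost globally.
\end{proposition}

The two proofs are in Appendices~\ref{app:counter} and~\ref{app:plane}.

\subsection{Features of Implementation}
The levels are computed once, offline. If the measurements of an agent are rotated by $\mathbf Q\in\SO(d)$, then $\F_e$, the maximizers and $\mathbf u_i$ are all multiplied by $\mathbf Q$. As in~\cite{cao}, the law therefore runs in local frames of equal handedness. At a tie, the agents of an element must use the same maximizer. By Lemma~\ref{lem:sol}, ties arise only from a null set of initial conditions, and otherwise no communication is needed. The possible discontinuity at ties is why Theorem~\ref{thm:global} does not contradict the topological obstruction of~\cite{bhat}.

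With unit gains, the guaranteed rate $\mu$ is exponentially small in the depth $\max_i\ell_i$. The gains $k_i=\eps^{-\ell_i}$ avoid this. The coefficients $k_iw_e$ in~\eqref{eq:law} are then at most $\bar w_e$, and $\mu=\delta^2/(4d^2\Lambda)$ does not depend on $N$. Distant agents may still settle later, since $V$ discounts their errors.

\subsection{Connections with Existing Methods}
In the plane, $\Psi_\TRS$ is the least-squares conformal energy~\cite{levy}, and~\eqref{eq:law} is a complex-Laplacian law in the sense of~\cite{lin}. Part~3) of Theorem~\ref{thm:almost} is thus essentially known and is included for completeness.

The levels are inspired by the hierarchies of~\cite{sugie,liu,mirzaee}, and the scaling in Lemma~\ref{lem:error} is the usual small-gain device for cascades. With $k_i=\eps^{-\ell_i}$, the law tends to a leader--follower scheme as $\eps\to0$. For $\eps>0$, however, it descends one potential that contains every element, including those that close cycles of the dual graph, and no agent is unaffected by its neighbors.

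\section{Conclusions and Future Work}\label{sec:conclusion}
With suitably graded weights, the two local statements of \cite[Thm.~1]{cao} become almost global, using a slow root in the similarity case when $d\ge3$. Blended energies converge globally, whereas volume weights can fail on open sets.

Two questions remain open. We have not decided whether the pure $\Psi_\TRS$ law with \emph{equal} gains can always be made almost globally convergent for $d\ge3$; with equal gains, our result needs the scale floor $s_0$ of Theorem~\ref{thm:global}. Also, our thresholds on $\eps$ are conservative, and we do not know whether weights of polynomial range in $N$ would suffice.

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:sol}}\label{app:sol}
Let $\mathcal D(\p)$ be the set of all $\bxi$ in~\eqref{eq:law}. This map has a closed graph, nonempty compact values and linear growth. Choose $L$ with $\sum_ew_e\|\F_e(\y)\|^2\le L\|\y\|_m^2$ for all $\y$. Freezing the nearest points in~\eqref{eq:V} gives
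\begin{equation}\label{eq:semi}
V(\p+\y)\le V(\p)+\bxi^\top\y+L\|\y\|_m^2,\quad \bxi\in\mathcal D(\p).
\end{equation}
The function $V$ is locally Lipschitz, and~\eqref{eq:semi} is an equality at $\y=\mathbf0$. So along any absolutely continuous curve, for almost every $t$, we have $\dot V=\bxi^\top\dot\p$ for all $\bxi$ in the convex hull of $\mathcal D(\p)$. This gives the formula for $\dot V$. The conservation law follows from $\sum_i\bxi_i=\mathbf0$.

For existence, we follow~\cite{bressan}. A subsequence of the Euler polygons $\p^\tau$ with dyadic steps $\tau\to0$ converges, locally uniformly and with weakly convergent derivatives, to a solution $\p$ of the convexified inclusion. For integer $T$, \eqref{eq:semi} gives
\[
(1-L\tau)\int_0^T\|\dot\p^\tau\|_m^2\le V(\p(0))-V(\p^\tau(T)).
\]
By the chain rule above, the right side tends to $\int_0^T\|\dot\p\|_m^2$. So the derivatives converge strongly in $L^2$, hence almost everywhere along a subsequence. By the closed graph, $\p$ solves~\eqref{eq:law}.

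If $\rho(\F)=0$, then $\F$ is an orthogonal matrix times a symmetric matrix with a repeated eigenvalue. Such symmetric matrices form a set of codimension two, and $\p\mapsto\F_e$ is linear and onto. So $\Sing$ is a closed semialgebraic set of codimension at least two.

Adding two copies of~\eqref{eq:semi} gives $(\bxi-\bxi')^\top(\p-\p')\le2L\|\p-\p'\|_m^2$. Hence any two solutions satisfy
\[
\|\p(0)-\p'(0)\|_m\le e^{2Lt}\|\p(t)-\p'(t)\|_m .
\]
Consider the pairs $(\mathbf x,t)\in\Sing\times[0,\infty)$ for which some solution has $\p(t)=\mathbf x$. By this estimate and linear growth, the map $(\mathbf x,t)\mapsto\p(0)$ is well defined and Lipschitz on bounded sets. Its image has Hausdorff dimension at most $dN-1$, so it is null. All other solutions avoid $\Sing$. They are unique because~\eqref{eq:law} is locally Lipschitz outside $\Sing$.

\subsection{Proof of Theorem~\ref{thm:global}}\label{app:global}
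Take $\beta=\delta/(2d)$. Condition (i) of Lemma~\ref{lem:force} holds for all $e\ne o$, so~\eqref{eq:PL} holds at every $\p$. By Lemma~\ref{lem:sol}, $\dot V\le-\mu V$. Moreover,
\[
\int_t^{t+1}\|\dot\p\|_m\le\Big(\int_t^{t+1}\|\dot\p\|_m^2\Big)^{1/2}\le V(\p(t))^{1/2}.
\]
Thus $\p(t)$ converges exponentially to a zero of $V$, which lies in $\M_J$.

\subsection{Limits of generic solutions}\label{app:generic}
In this part, every element carries $\Psi=(1-\kappa)\Psi_\TRS+\kappa\Psi_\TR$. Where $\rho>0$, the maximizer defining $h$ is non-degenerate, so $h$ is analytic. Put $\tilde\A=\mathbf U^\top\A\mathbf V$, expand $\langle\exp\bm\Omega,\diag(\sigma_a)+\tilde\A\rangle$ to second order, and maximize over skew-symmetric $\bm\Omega$. Using $\Psi_\TR=\|\F\|^2-2h+d$ and $\Psi_\TRS=\|\F\|^2-h^2/d$, one obtains the known formula (cf.~\cite{smith})
\begin{multline}\label{eq:hess}
\tfrac12\nabla^2\Psi[\A,\A]=\|\A\|^2-\tfrac{1-\kappa}{d}\langle\Rot,\A\rangle^2\\
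-\big((1-\kappa)s+\kappa\big)\sum_{a<b}\frac{(\tilde A_{ab}-\tilde A_{ba})^2}{\sigma_a+\sigma_b}.
\end{multline}
This is at most $\|\A\|^2$. For $\A_*=\mathbf U(\mathbf e_{d-1}\mathbf e_d^\top-\mathbf e_d\mathbf e_{d-1}^\top)\mathbf V^\top$,
\begin{equation}\label{eq:twist}
\tfrac12\nabla^2\Psi[\A_*,\A_*]=2-4\big((1-\kappa)s+\kappa\big)/\rho .
\end{equation}
By translation invariance, we may restrict the dynamics to $\XX$.

\begin{lemma}\label{lem:generic}
For any positive weights and gains, and almost every $\p(0)\in\XX$, the following hold.
\begin{enumerate}
\item If $\kappa>0$, then $\p(t)\to\p^*\notin\Sing$, where $\nabla V(\p^*)=\mathbf0$ and $\nabla^2V(\p^*)\succeq0$.
\item If $\kappa=0$ and $d\ge3$, then $\p(t)/\|\p(t)\|_m\to\p^*\notin\Sing$. With $\lambda=V(\p^*)$, we have $\nabla_{\p_i}V(\p^*)=2\lambda m_i\p_i^*$, and $\nabla^2V(\p^*)[\y,\y]\ge2\lambda\|\y\|_m^2$ for all $\y\in\XX$.
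\end{enumerate}
\end{lemma}
\begin{proof}
Let $\grad$ and the Laplacian refer to $(\XX,\|\cdot\|_m)$. By Lemma~\ref{lem:sol}, we may assume that the solution avoids $\Sing$.

\emph{Step 1: convergence.} If $\kappa>0$, put $W=V$, which is coercive on $\XX$. If $\kappa=0$, put $W=V+\frac12(\|\p\|_m^2-c)^2$, where $c$ exceeds the maximum of $V$ on the unit sphere. In this case $V$ is positively homogeneous of degree two and $\Sing$ is a cone. Let $\theta>0$ solve $\dot\theta=-2(\theta^2\|\p\|_m^2-c)\theta$ with $\theta(0)=1$. Then $\tilde\p=\theta\p$ is a trajectory of $-\grad W$ that avoids $\Sing$, and
\[
\tfrac{d}{dt}\|\tilde\p\|_m^2=-4V(\tilde\p)-4(\|\tilde\p\|_m^2-c)\|\tilde\p\|_m^2 .
\]
So $\tilde\p$ is bounded and stays away from $\mathbf0$.

Gradient trajectories of a $C^1$ semialgebraic function on a bounded open semialgebraic set have finite length~\cite{kurdyka}. We apply this to a large ball minus $\Sing$. In both cases, the trajectory of $-\grad W$ converges to some $\p^*$, and $\p^*\neq\mathbf 0$ if $\kappa=0$.

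Call a possible limit \emph{bad} if it lies in $\Sing$, or if the Hessian of $W$ has a negative eigenvalue there. We claim that every bad limit has a neighborhood $\mathcal U$ for which the set $\mathcal A$ of points whose trajectories stay in $\mathcal U\setminus\Sing$ forever is null.

\emph{Step 2: limits in $\Sing$.} At such a limit, some element has $\rho=0$ and $(1-\kappa)s+\kappa>0$. This is clear if $\kappa>0$. Let $\kappa=0$ and $d\ge3$. Then $ds\ge\sigma_1$, so it suffices to find $\F_e\ne\mathbf0$ with $\rho=0$. If no gradient vanishes, this follows from $\p^*\in\Sing$. Otherwise, since $\p^*\ne\mathbf0$, Assumption~\ref{ass:2} gives adjacent elements with $\F_{e'}=\mathbf0\ne\F_e$. Then $\F_e$ has rank one, and hence $\rho=0$.

By~\eqref{eq:hess} and~\eqref{eq:twist}, the Hessian of $W$ is bounded above near $\p^*$, while its least eigenvalue tends to $-\infty$ as $\p\to\p^*$ outside $\Sing$. So the Laplacian of $W$ is at most $-1$ on $\mathcal U\setminus\Sing$, for a small open ball $\mathcal U$. The set $\mathcal A$ is Borel, and Liouville's formula gives $e^t\vol\mathcal A\le\vol\mathcal U$ for all $t\ge0$. Thus $\mathcal A$ is null.

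\emph{Step 3: limits outside $\Sing$.} Such a limit is a critical point of $W$. If it is bad, the center-stable manifold theorem \cite[Thm.~III.7]{shub} places $\mathcal A$ in a $C^1$ submanifold of positive codimension, for small $\mathcal U$. This proves the claim.

As in~\cite{lee2}, countably many such neighborhoods cover all bad limits. The flow maps at integer times are diffeomorphisms between open subsets of $\XX\setminus\Sing$. Hence only a null set of initial conditions has a bad limit, which proves 1).

For 2), a limit that is not bad satisfies $\grad V=2\lambda\p^*$ with $\lambda=c-\|\p^*\|_m^2$. It also satisfies $\nabla^2V[\y,\y]\ge2\lambda\|\y\|_m^2$ for $\y$ orthogonal to $\p^*$. By homogeneity, $\p^*$ is an eigenvector of the Hessian of $V$ with eigenvalue $2\lambda$, so the inequality holds on all of $\XX$. Also $V(\p^*)=\lambda\|\p^*\|_m^2$. Normalizing $\p^*$ finishes the proof.
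\end{proof}

\subsection{Proof of Theorem~\ref{thm:almost}}\label{app:almost}
\subsubsection{Case $\Psi=\Psi_\TR$}
Let $\p^*$ be as in part 1) of Lemma~\ref{lem:generic}, and fix an agent $i$. Move this agent alone along each $\mathbf e_a$, and add the $d$ second derivatives. By~\eqref{eq:hess},
\[
\sum_{e\ni i}w_e\|\g_{e,i}\|^2(d-T_e)\ge0,\qquad T_e=\sum_{a<b}\frac{n_a^2+n_b^2}{\sigma_a+\sigma_b}.
\]
Here $\n=\mathbf V^\top\g_{e,i}/\|\g_{e,i}\|$, and $\mathbf V$ and $\sigma_a$ belong to $\F_e$. All $T_e$ are positive. If $e$ leads $i$, it follows that $T_e\le d\nu\gamma^2\le\Lambda$. Keeping only the terms with $b=d$ gives $T_e\ge1/(\sigma_1+\sigma_d)$.

Hence $\sigma_1+\sigma_d\ge1/\Lambda$ for every element that leads an agent. This is condition (ii) of Lemma~\ref{lem:force} with $\beta=1/(9\Lambda)$. Lemma~\ref{lem:error} applies, and $\nabla V(\p^*)=\mathbf0$ gives $V(\p^*)=0$. So $\p^*\in\M_\TR$. Near $\p^*$ we have $\sigma_1+\sigma_d\ge1$ on every element, so~\eqref{eq:PL} eventually holds along the solution. Exponential convergence follows as in Appendix~\ref{app:global}.

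\subsubsection{Case $\Psi=\Psi_\TRS$, $d\ge3$}
Take $\eps_0\le(20d\Lambda)^{-2}$. With $J=[0,\infty)$, we may write $\kappa_o=1$ and $\kappa_e=0$ for $e\ne o$. So Theorem~\ref{thm:global} applies, and~\eqref{eq:PL} holds everywhere with $\beta=1/(2d)$. Rescale time so that $k_o=1$. Then $m_i=1$ on the root, and $m_i\le\eps^{\ell_i+1}$ elsewhere. Below, $C$ denotes constants that depend only on $d$ and $\Lambda$.

Let $\p^*$ and $\lambda$ be as in part 2) of Lemma~\ref{lem:generic}, and suppose that $\lambda>0$. All quantities are evaluated at $\p^*$. Put $P^2=\sum_{i\in o}\|\p_i^*\|^2\le1$.

First, test the Hessian with $\y_{o_0}=-\y_{o_1}=\mathbf e_1$ and $\y_i=\mathbf0$ otherwise. By~\eqref{eq:upper} and~\eqref{eq:hess}, $\lambda\le\Lambda$. Next, $\bxi_i=2\lambda m_i\p_i^*$ gives
\[
\sum_i\eps^{-\ell_i}\|\bxi_i\|^2\le4\lambda^2(P^2+\eps).
\]
Inserting this in~\eqref{eq:PL} and dividing by $\lambda=V(\p^*)$, we obtain
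\begin{equation}\label{eq:lower}
\|\bze\|\le C,\qquad 1\le C(\lambda P+\eps).
\end{equation}

We now show that the root is almost a similar copy of its reference. By translation invariance, $\nabla^2V\succeq0$ on all of $\R^{dN}$. Let $\A_*$, $s$ and $\rho$ belong to $\F_o$. Test with $\y_i=\A_*(\q_i-\q_{o_0})$ for $i\in o$ and $\y_i=\mathbf0$ otherwise, so that $\F_o(\y)=\A_*$. The other elements have $w_e\le\eps\bar w_e$, so they contribute at most $d\Lambda\eps$ to $\frac12\nabla^2V[\y,\y]$. By~\eqref{eq:twist}, $4s/\rho-2\le d\Lambda\eps$. Since $\rho\le C$, this gives $2s-\rho\le C\eps$.

The numbers $x_a=\sigma_a-s$ are nonincreasing and have sum zero. Because $d\ge3$, the quantity $2s-\rho=-(x_{d-1}+x_d)$ is positive unless $\mathbf x=\mathbf0$. By compactness and homogeneity,
\[
\|\F_o-\Y_o\|=\|\mathbf x\|\le C(2s-\rho)\le C\eps .
\]
For $i\in o$ we have $\lambda\p_i^*=\sum_{e\ni i}\mathbf f_{e,i}$. The last bound, \eqref{eq:nonlead} and $\|\bze\|\le C$ then give $\lambda P\le C\sqrt\eps$. This contradicts~\eqref{eq:lower} if $\eps_0$ is small. Hence $\lambda=0$.

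It follows that $\frac{d}{dt}\log\|\p\|_m^2=-4V/\|\p\|_m^2\to0$, so $\p(t)$ cannot tend to $\mathbf0$ exponentially. By Theorem~\ref{thm:global}, it converges exponentially to a point of $\M_{[0,\infty)}\cap\XX$. That point is therefore nonzero and lies in $\M_\TRS$.

\subsubsection{Case $\Psi=\Psi_\TRS$, $d=2$}
Here $\Q$ is a linear space, so $V$ is a positive semidefinite quadratic form with kernel $\M_{[0,\infty)}$. A solution in $\XX$ converges exponentially to the $m$-orthogonal projection of $\p(0)$ onto the two-dimensional space $\M_{[0,\infty)}\cap\XX$. This projection vanishes only on a subspace of codimension two.

\subsection{Proof of Theorem~\ref{thm:counter}}\label{app:counter}
Let $\mathrm c$ be the central element, and let $\n_0,\dots,\n_d$ be its outer unit normals. Modulo translations, configurations correspond linearly and bijectively to tuples $\mathbb F=(\F_{\mathrm c},\F_0,\dots,\F_d)$ with $\F_j=\F_{\mathrm c}$ on $\n_j^\perp$. This space does not depend on $H$. Let $|\mathbb F|$ be the largest spectral norm in the tuple. After dividing $V$ by the central volume,
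\[
V=\Psi(\F_{\mathrm c})+H\,G(\mathbb F),\qquad G=\sum_j\Psi(\F_j).
\]
Fix a reflection $\mathbf S$. Let $\p^*$ be the configuration with $\F_{\mathrm c}=\mathbf S$ and $\F_j=\mathbf S(\I-2\n_j\n_j^\top)\in\SO(d)$. Then $V(\p^*)=\Psi(\mathbf S)$ for all $H$.

We use one observation. If all $\F_j$ lie in $\Q_{\{s\}}$, then every central edge is stretched by $s$, and hence $\F_{\mathrm c}^\top\F_{\mathrm c}=s^2\I$.

\subsubsection{Rotation}
The set $\mathcal C=\{\det\F_{\mathrm c}\le0,\ |\mathbb F|\le2\}$ is compact and disjoint from $\M_\TR$. By the observation, every zero of $G$ in $\mathcal C$ has $\det\F_{\mathrm c}=-1$ and $|\mathbb F|=1$. So $G\ge c_0>0$ on $\partial\mathcal C$, with $c_0$ independent of $H$. If $Hc_0>\Psi(\mathbf S)$, the open set $\{\mathbb F\in\operatorname{int}\mathcal C:V<Hc_0\}$ contains $\p^*$. No continuous motion with nonincreasing $V$ can leave it.

\subsubsection{Similarity}
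For $d\ge3$, any two central faces share an edge. So $G=0$ forces the $\F_j$ to have a common scale. If also $\det\F_{\mathrm c}=0$, the observation gives $\mathbb F=0$. By homogeneity, $G\ge c_0|\mathbb F|^2$ on $\{\det\F_{\mathrm c}=0\}$, with $c_0>0$ independent of $H$.

For large $H$, all $\p$ and all $i,j$ satisfy
\[
\|\p_i-\p_j\|\le C|\mathbb F|\,\|\p_i^*-\p_j^*\|,
\]
with $C$ depending only on $d$. This is clear for two central agents. Otherwise, the left side is $O(H|\mathbb F|)$, while $\|\p_i^*-\p_j^*\|$ has order $H$. Indeed, when the central agents of $\p^*$ are centered at the origin, its apexes lie within a bounded distance of the points $-H\mathbf S\n_j$.

On $\XX$, the quantity $\|\p\|_m^2$ is a positive combination of the $\|\p_i-\p_j\|^2$. Translating $\p^*$ into $\XX$, we get $\|\p\|_m\le C|\mathbb F|\,\|\p^*\|_m$. Put $\Phi=V/\|\p\|_m^2$. On $\{\det\F_{\mathrm c}=0\}\setminus\{\mathbf0\}$,
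\[
\Phi\ge\frac{Hc_0}{C^2\|\p^*\|_m^2}>\Phi(\p^*),
\]
as soon as $Hc_0>C^2\Psi(\mathbf S)$.

Since $\bxi^\top\p=2V$, every solution satisfies $\frac{d}{dt}\|\p\|_m^2=-4V$, and in particular it does not reach $\mathbf0$ in finite time. By Cauchy--Schwarz, $\dot V=-\|\dot\p\|_m^2\le-4V^2/\|\p\|_m^2$. Hence $\Phi$ is nonincreasing, and solutions that start near $\p^*$ keep $\det\F_{\mathrm c}<0$. On the closed cone $\{\det\F_{\mathrm c}\le0\}$, the energy vanishes only at $\mathbf0$, so $\Phi\ge c_1>0$ there. Thus $\|\p(t)\|_m^2\le e^{-4c_1t}\|\p(0)\|_m^2$.

\subsection{Proof of Proposition~\ref{prop:plane}}\label{app:plane}
Here $\Psi=2|F^-|^2+2\kappa(|F^+|-1)^2$. Let $\p^*$ be as in part 1) of Lemma~\ref{lem:generic}; then all $F_e^+\ne0$. The Laplacian of $(|x|-1)^2$ on $\mathbb C$ is $4-2/|x|$. Testing the Hessian with $\q$ and $\mathrm i\q$ therefore gives $[1/|F^+|]\le2$. By Jensen's inequality, $[\,|F^+|\,]\ge1/2$.

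Put $c=[F^+]$, $\phi_e=F_e^+-c$ and $v=[\,|\phi|^2]$. The derivative of $V$ along $\p^*-c\q$ vanishes, which reads
\[
\big[\,|F^-|^2\big]+\kappa v=\kappa\operatorname{Re}\big[\bar\phi\,F^+/|F^+|\big].
\]
By~\eqref{eq:korn}, the left side is at least $v/K$. The right side is at most $\kappa\sqrt v$. If $c\ne0$, it is also at most $2\kappa v/|c|$, because $[\phi]=0$ and $\big|F^+/|F^+|-c/|c|\big|\le2|\phi|/|c|$.

If $v>0$, these bounds give $\sqrt v\le\kappa K$ and $|c|\le2\kappa K$. Then $[\,|F^+|\,]\le\sqrt5\,\kappa K<1/2$, a contradiction. So $v=0$, and the displayed identity gives $F_e^-=0$ for all $e$. The derivative along $c\q$ now gives $|c|=1$. Hence $\p^*\in\M_\TR$.

\end{document}
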